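# A Short Proof of the Integrality Gap Bound for Matchings in Partitioned Hypergraphs

Claude

*Autonomous unpublished manuscript*

Beckenbach and Borndörfer proved that the standard LP-relaxation of the weighted matching problem has integrality gap at most $2\sqrt d$ on partitioned hypergraphs with parts of size at most $d$. We derive this from a greedy algorithm and one application of the Cauchy–Schwarz inequality. A separate short argument, which uses König's edge colouring theorem, improves the bound to $\sqrt{2d}$. This is asymptotically best possible as $d\to\infty$.

## 1 Introduction

For general hypergraphs, the optimum of the matching LP can exceed the maximum weight of a matching by an arbitrarily large factor. Beckenbach and Borndörfer [2] bounded this factor by $2\sqrt d$ for partitioned hypergraphs with parts of size at most $d$, a class that comes from the hypergraph assignment problem [3]. Their proof combines a lemma on extreme points of the LP with an induction that repeatedly decomposes the weight function.

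In Section 3 we prove their theorem, for arbitrary real weights, without extreme points, case distinctions or changes to the weights. The matching comes from the greedy rule of Lehmann, O'Callaghan and Shoham [7], so no LP has to be solved to find it. Section 4, which is not needed for this proof, determines the best constant in front of $\sqrt d$ asymptotically.

## 2 Definitions

Hypergraphs are finite and hyperedges are nonempty. A *matching* is a set of pairwise disjoint hyperedges. For $w\in\mathbb R^E$ and $M\subseteq E$ we write $w(M)=\sum_{e\in M}w_e$.

**Definition.** The *fractional matching polytope* of a hypergraph $H$ with hyperedge set $E$ is
$$\mathrm P_M^{\mathrm{LP}}(H)=\Big\{x\in\mathbb R^E_{\ge0}\ :\ \sum_{f\ni v}x_f\le1\text{ for every vertex }v\Big\}.$$
The *integrality gap* of $H$ is at most $\alpha$ if for every $w\in\mathbb R^E$ there is a matching $M$ with $w^tx\le\alpha\,w(M)$ for all $x\in\mathrm P_M^{\mathrm{LP}}(H)$.

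Adding up the constraints of the vertices in a set $S$ gives, for every $x\in\mathrm P_M^{\mathrm{LP}}(H)$,
$$\sum_{f\in E}|f\cap S|\,x_f\le|S|.\tag{1}$$

**Definition.** Let $V$ and $W$ be disjoint sets of equal size, each partitioned into *parts* of size at most $d$, where $d$ is a positive integer. We call $H=(V\cup W,E)$ a *partitioned hypergraph with parts of size at most $d$* if every hyperedge has half of its vertices in one part of $V$ and the other half in one part of $W$.

This is the class considered in [2]. Note that a hyperedge $f$ that meets a part has exactly $|f|/2$ vertices in it.

## 3 Integrality Gap

Füredi, Kahn and Seymour [5] bounded the integrality gap of $k$-uniform hypergraphs by $k-1+\frac1k$, and Chan and Lau [4] gave an algorithmic proof by iterative rounding and the fractional local ratio method. The proof in [2] follows the analysis of Chan and Lau.

We start instead from the work of Lehmann, O'Callaghan and Shoham [7] on combinatorial auctions. They choose hyperedges greedily by the ratio $w_e/\sqrt{|e|}$, and they show with the Cauchy–Schwarz inequality that, on $n$ vertices, the result is within a factor $\sqrt n$ of the best matching. Both the rule and the use of Cauchy–Schwarz below are theirs. We apply the inequality to each greedy step separately, so that only the vertices of two parts count, and we compare with a fractional matching. Anegg, Angelidakis and Zenklusen [1] make such a comparison for the greedy algorithm that sorts by weight alone. The two counts in (2) below also underlie the two cases of [2, Lemma 1]. Here we multiply them instead of choosing between them.

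**Theorem 1** ([2, Theorem 2]). *A partitioned hypergraph $H$ with parts of size at most $d$ has integrality gap at most $2\sqrt d$.*

*Proof.* Let $w\in\mathbb R^E$, and discard all hyperedges of nonpositive weight. As long as hyperedges remain, choose one, $e$, that maximizes $w_e/\sqrt{|e|}$, put it into $M$, and delete the set $D_e$ of all remaining hyperedges that meet $e$, including $e$ itself. Then $M$ is a matching, and the sets $D_e$ with $e\in M$ partition the hyperedges of positive weight.

Let $x\in\mathrm P_M^{\mathrm{LP}}(H)$ and $e\in M$, and let $S$ be the union of the two parts that meet $e$. Every $f\in D_e$ has a vertex in $e$, and hence at least half of its vertices in $S$. So (1), applied to $e$ and to $S$, gives
$$\sum_{f\in D_e}x_f\le|e|\qquad\text{and}\qquad\sum_{f\in D_e}|f|\,x_f\le2|S|\le4d.\tag{2}$$
By the choice of $e$, the Cauchy–Schwarz inequality and (2),
$$\sum_{f\in D_e}w_fx_f\ \le\ \frac{w_e}{\sqrt{|e|}}\sum_{f\in D_e}\sqrt{x_f}\,\sqrt{|f|\,x_f}\ \le\ \frac{w_e}{\sqrt{|e|}}\,\sqrt{|e|\cdot4d}\ =\ 2\sqrt d\,w_e.$$
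Summing over $e\in M$ yields $w^tx\le2\sqrt d\,w(M)$, since the discarded hyperedges contribute at most $0$ to $w^tx$. □

The proof also recovers the algorithmic consequence drawn in [2]. For rational weights, $M$ is found in polynomial time by sorting the hyperedges of positive weight by $w_e^2/|e|$ and scanning them once. This is a $2\sqrt d$-approximation algorithm for the maximum weight matching problem in these hypergraphs. It does not need to know the parts or the number $d$.

## 4 The Asymptotically Best Constant

We conclude by showing that $2\sqrt d$ can be replaced by $\sqrt{2d}$. Chan and Lau [4] bound integrality gaps by greedily colouring a fractional matching, and the iterated packing method, see [8], works in a similar way. We colour only the small hyperedges greedily. For the large ones we use König's theorem [6]: *the edges of a bipartite multigraph with maximum degree at most $\Delta$ can be coloured with $\Delta$ colours so that edges with a common endpoint get different colours.*

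**Theorem 2.** *Let $H$ be a partitioned hypergraph with parts of size at most $d$. For every integer $k\ge1$, the integrality gap of $H$ is at most $\alpha=\max\{2k-2,\ d/k\}$. In particular, it is at most $\sqrt{2d}$.*

*Proof.* Given $w$, let $x$ be a vertex of $\mathrm P_M^{\mathrm{LP}}(H)$ that maximizes $w^tx$. As $x$ is rational, there is a positive integer $N$ for which $Nx$ and $\alpha N$ are integral. Replace each hyperedge $e$ by $Nx_e$ copies, so that every vertex lies in at most $N$ copies. We colour the copies with $\alpha N$ colours so that intersecting copies get different colours.

Call a copy *large* if it has at least $2k$ vertices, and view it as an edge joining the two parts that it meets. This defines a bipartite multigraph on the parts. A large copy that meets a part contains at least $k$ of its at most $d$ vertices, so all degrees are at most $dN/k\le\alpha N$. By König's theorem, we can colour the large copies so that no two of the same colour meet a common part. In particular, large copies of the same colour are disjoint.

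Every remaining copy has at most $2k-2$ vertices, because hyperedges have even size. It therefore meets at most $(2k-2)(N-1)<\alpha N$ other copies. So we can colour the remaining copies one after another, always finding a free colour.

The $\alpha N$ colour classes are matchings with total weight $N\,w^tx$, so one of them has weight at least $w^tx/\alpha$. For the last claim, take $k=\lceil\sqrt{d/2}\,\rceil$. □

The number $N$ can be large, and we make no claim about the running time of this construction.

In [2], the optimality of the exponent $\frac12$ is argued from the hardness of approximating set packing. An explicit example gives an unconditional bound. We use the dual of an affine plane, which is the standard tight example for $k$-partite hypergraphs, see [4, 8], and divide its vertices into two parts.

**Theorem 3.** *Let $g(d)$ be the supremum of the integrality gaps of partitioned hypergraphs with parts of size at most $d$. If $q$ is an odd prime power, then $g\big(q(q+1)/2\big)=q$. Moreover, $g(d)=(1-o(1))\sqrt{2d}$ as $d\to\infty$.*

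*Proof.* The affine plane of order $q$ has $q^2$ points, and its lines form $q+1$ parallel classes of $q$ lines each. Let $V$ consist of the lines in half of these classes and $W$ of the other lines. Regard each of $V$ and $W$ as a single part, of size $q(q+1)/2$. For every point, take the set of lines through it as a hyperedge of weight $1$. Each hyperedge contains one line from every class, so the hypergraph is partitioned.

Any two points lie on a common line, so a matching has weight at most $1$. Every line contains $q$ points, so $x\equiv1/q$ is feasible, and its weight is $q$. Hence $g(q(q+1)/2)\ge q$. Theorem 2 with $k=(q+1)/2$ gives the reverse inequality.

For large $d$, let $q$ be the largest prime with $q(q+1)/2\le d$. Then $q\le g(d)\le\sqrt{2d}$, and $q=(1-o(1))\sqrt{2d}$ by the prime number theorem. □

## References

[1] Anegg, G., Angelidakis, H., Zenklusen, R.: Simpler and stronger approaches for non-uniform hypergraph matching and the Füredi, Kahn, and Seymour conjecture. arXiv:2009.00697 (2020)

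[2] Beckenbach, I., Borndörfer, R.: An approximation result for matchings in partitioned hypergraphs. ZIB Report 14-30 (2014). Also in: Operations Research Proceedings 2014, 31–36 (2016)

[3] Borndörfer, R., Heismann, O.: The hypergraph assignment problem. Technical Report, Zuse Institute Berlin (2012)

[4] Chan, Y.H., Lau, L.C.: On linear and semidefinite programming relaxations for hypergraph matching. Mathematical Programming **135** (1-2), 123–148 (2012)

[5] Füredi, Z., Kahn, J., Seymour, P.D.: On the fractional matching polytope of a hypergraph. Combinatorica **13** (2), 167–180 (1993)

[6] König, D.: Über Graphen und ihre Anwendung auf Determinantentheorie und Mengenlehre. Mathematische Annalen **77**, 453–465 (1916)

[7] Lehmann, D., O'Callaghan, L.I., Shoham, Y.: Truth revelation in approximately efficient combinatorial auctions. Journal of the ACM **49** (5), 577–602 (2002). arXiv:cs/0202017

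[8] Parekh, O., Pritchard, D.: Generalized hypergraph matching via iterated packing and local ratio. Proceedings of WAOA 2014, 207–223. arXiv:1604.00322
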